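# Back to Martingale Estimators: How Many Extra Queries Replace a Structured Estimator?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies query-based tracking of a known, irreducible continuous-time Markov chain (CTMC) with $S$ states and instantaneous replies. Mean binary freshness (MBF) can be improved by changing the estimate between queries, or by letting the query rate depend on the last sample. We ask whether the second device can replace the first. We show that it can, once the query budget is multiplied by a factor that depends only on $S$. The supremal MBF of the martingale estimator under state-dependent exponential querying, randomized in at most one state, is then at least the MBF of every estimator under every query policy with the original budget. We call the least such factor the *exchange rate*. For time-reversible sources, its order lies between $S\ln S$ and $S\ln^2S$. For general sources, it lies between $S^{5/4}$ and $S^2\ln S$. Against estimators with a bounded number of stages, the order is exactly $S\ln S$, and it is exactly $S$ if the stages have exponential durations.

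## 1 Introduction

A monitor that pays for every status update must decide when to ask, and what to report while it waits. For a Markov source $X(t)$ with estimate $\hat X(t)$, these decisions are commonly scored by the mean binary freshness (MBF),
$$F=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathbb 1\{X(t)=\hat X(t)\}\,dt. \tag{1}$$
The simplest choice is the martingale estimator (ME), which reports the last sample.

Liyanaarachchi, Ulukus and Akar [1] improve on the ME with fixed-rate queries in two ways. Their *structured estimators* change between queries so as to approach the maximum a-posteriori probability (MAP) estimator. Their *state-dependent sampling* chooses the query rate according to the last sample. In their experiments, the advantage of the structured estimators shrinks once the rates are optimized. Their explanation is that a high rate lets the ME discard an unpromising sample quickly.

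This observation suggests a question: *can extra queries replace the structured estimator altogether, and how many are needed?* We require the ME to lose no freshness at all, at any budget.

With a fixed query rate, no finite multiple of the budget suffices. As the rate vanishes, the MBF of the ME tends to $\sum_i\pi_i^2$, where $\pi$ is the stationary distribution [2]. A constant estimate achieves $\max_i\pi_i$, which is larger unless $\pi$ is uniform. With state-dependent rates there is still an obstacle, since the ME can report a state only after a query has caught the source in that state. Nevertheless, we show that a finite factor always suffices, and that it can be chosen independently of the transition rates and the budget.

Our contributions are as follows:

- We bound this factor for every finite irreducible source, against every estimator and query policy. For time-reversible sources, we determine its worst-case order up to one logarithm.
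- We determine the exact order in $S$ against estimators with a bounded number of stages.
- We show that non-reversible sources can require polynomially more queries than any time-reversible source of the same size.

The table collects the bounds. The lower bounds hold for all large $S$, with an absolute constant $c>0$. We have not optimized the constants.

| Schemes to be matched | Sources | Lower bound | Upper bound |
|---|---|---|---|
| At most $K$ exponential phases per query | reversible, or all | $cS$ | $8KS$ |
| At most $K$ stages per query, arbitrary waits | reversible, or all | $cS\ln S$ | $480KS\ln(8S)$ |
| All schemes | reversible | $cS\ln S$ | $26000\,S\ln^2(8S)$ |
| All schemes | all | $cS^{5/4}$ | $300\,S^2\ln(8S)$ |

Section 2 reviews related work, Section 3 collects facts about CTMCs, and Section 4 defines the model. Sections 5 and 6 give the upper and lower bounds. The proofs are in the appendices.

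## 2 Related Work

The work in [2] analyzes fixed-rate queries under the ME. The closest works to ours are [1] and its companion [3]. They compute the MBF of structured estimators, and [1] optimizes state-dependent rates through a semi-Markov decision process (SMDP). That SMDP is our starting point. In [1], the estimators are compared under optimized rates only numerically, and at equal budgets.

The work in [4] allows non-exponential waits and delayed replies, and also observes that optimized policies tend to retain probable states. The work in [5] bounds the loss from switching early from the MAP estimate to the stationary one, under the age of incorrect information. A recent survey is [6]. To our knowledge, the budget that the ME needs in order to match a better estimator has not been studied.

Comparing a simple method that has extra resources with an optimal one is a familiar idea in online algorithms [7] and auctions [8]. Our proofs use the steepest increase property of phase-type densities, conjectured by O'Cinneide [9] and proved by Yao [10]; see also [11]. We also use Rota's martingale representation [12]. Related maximal inequalities were used in [13] to bound sums of maximal transition probabilities.

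## 3 Preliminaries

Let $X(t)$ be an irreducible CTMC on $\{1,\dots,S\}$, $S\ge2$, with generator $Q$, stationary distribution $\pi$ and $P(t)=e^{Qt}$. Distributions are row vectors and functions are column vectors. We write $e_j$ for the indicator of $j$, $\tau_j=\inf\{t\ge0:X(t)=j\}$, and $\|\cdot\|$ for the $\ell^1$ norm. Throughout, $A=\ln(8S)>2$.

For $\mu>0$, let $R_\mu=(\mu I-Q)^{-1}$. The matrix $\mu R_\mu$ is stochastic with positive entries, and $\mu R_\mu-I=QR_\mu=R_\mu Q$. Put $\eta_j^\mu(i)=1-\mathbb E_ie^{-\mu\tau_j}$. The strong Markov property gives
$$R_\mu(i,k)\ge\big(1-\eta_j^\mu(i)\big)R_\mu(j,k),\quad\text{with equality for }k=j. \tag{2}$$
In particular, $R_\mu(i,j)\le R_\mu(j,j)$.

The source is time-reversible if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$. In that case $P_{jj}(t)$ is nonincreasing, by the spectral theorem.

The steepest increase property [10] states that $f(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$ for every phase-type density $f$ with $n$ phases. We need the following consequence, proved in Appendix A.

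**Lemma 1.** *For $t>0$, we have $P'(t)\le (S/t)P(t)$ entrywise. Hence, for $\mu\ge S/t$, the matrix $P(t)-P'(t)/\mu$ is stochastic, and its product with $\mu R_\mu$, in either order, is $P(t)$.*

## 4 System Model

The monitor knows $Q$, and a query instantly reveals the state. A *scheme* makes its first query at time $t_0=0$. After the query at $t_n$, it chooses a wait $\theta_n\in(0,\infty]$ and a measurable estimate on $[t_n,t_n+\theta_n)$. These choices may use all past samples and private randomness. If $N(T)$ counts the queries in $[0,T)$, the scheme's rate is $\omega=\limsup_{T\to\infty}\mathbb EN(T)/T$. Its MBF is given by (1).

### 4.1 Martingale Schemes

After sampling $i$, a *martingale scheme* draws a rate $\mu>0$ from a finitely supported law that depends only on $i$. It reports $i$ for an exponential time of rate $\mu$, and then queries again. Let $F_M(\Omega)$ be the supremum of $F$ over martingale schemes with $\omega\le\Omega$.

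Let $x(i,\mu)$ be the long-run rate of queries that return $i$ and are followed by the choice $\mu$. Then
$$\sum_{i,\mu}\frac{x(i,\mu)}\mu=1,\qquad \sum_\mu x(j,\mu)=\sum_{i,\mu}x(i,\mu)\,\mu R_\mu(i,j), \tag{3}$$
with $\omega=\sum x(i,\mu)$ and $F=\sum x(i,\mu)R_\mu(i,i)$. Conversely, every finitely supported nonnegative solution of (3) comes from a martingale scheme.

For a fixed finite set of rates, maximizing $F$ is thus a linear program. An optimal vertex has at most $S+1$ positive entries, and each state needs one, so randomization in one state suffices. Hence $F_M$ is the value of the ME over the semi-simple policies of [1], with no bounds imposed on the positive rates.

Linearity also shows that $F_M$ is concave and nondecreasing. Therefore
$$F_M(\Omega)=\inf_{\gamma>0}\{g(\gamma)+\gamma\Omega\},\qquad g(\gamma)=\sup_{\text{martingale schemes}}(F-\gamma\omega). \tag{4}$$

### 4.2 Structured Schemes

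In a *$K$-phase scheme*, each inter-query interval consists of at most $K$ phases. At the start of a phase, the monitor picks an estimate, and a rate from a fixed finite set. It keeps that estimate for a fresh exponential time with that rate. This class contains the exponential estimator of [1] for $K=2$, and its Erlang estimator with $\Gamma$ clock states for $K=\Gamma$.

In a *$K$-stage scheme*, the waits are arbitrary, and the estimate changes at most $K-1$ times between queries. This class contains the $\tau$-MAP estimator of [1] for $K=2$, and the $p$-MAP estimators with at most $K$ stages.

**Definition 1.** The *exchange rate* of a class of schemes, over a family of $S$-state sources, is the infimum of the $\kappa>0$ such that
$$F\le F_M(\kappa\Omega) \tag{5}$$
for every source in the family, every $\Omega>0$, and every scheme in the class with $\omega\le\Omega$.

## 5 Upper Bounds on the Exchange Rate

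By (4), inequality (5) follows if $F\le g(\gamma)+\kappa\gamma\omega$ for all $\gamma>0$. The price $\gamma$ has the dimension of time. We may therefore fix it and rescale time so that
$$\gamma=\frac1{2S}.$$
We keep this convention in all upper-bound arguments. If $F\le g(\gamma)+B\omega$ holds with $B$ independent of $Q$, then (5) holds with $\kappa=2SB$.

### 5.1 A Baseline from the Martingale Problem

We first distribute the value $g(\gamma)$ over the states, so that each state receives a positive share and no fixed estimate gains much over these shares.

**Lemma 2.** *There is a function $v$ with $\gamma\le v\le2$ and $\pi v\le g(\gamma)$ such that $R_\mu(e_j-v)(j)\le4$ for all $j$ and all $\mu>0$.*

The proof is in Appendix B. Define the excess freshness of estimate $j$, and of the MAP estimate, at age $t$ after sampling $i$:
$$\phi_{ij}(t)=P_{ij}(t)-P(t)v(i),\qquad \Psi_i(t)=\max_j\phi_{ij}(t).$$
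Since $v\ge\gamma$, the strong Markov property gives
$$\phi_{ij}(t)\le\mathbb E_i[\phi_{jj}(t-\tau_j);\,\tau_j\le t]-\gamma\,\mathbb P_i(\tau_j>t). \tag{6}$$
Taking Laplace transforms, we obtain
$$\mu R_\mu(e_j-v)(i)\le4\mu-\gamma\,\eta_j^\mu(i)\qquad\text{for all }i,j. \tag{7}$$
Thus the positivity of $v$ extends a bound on reporting the sampled state to a bound on reporting any state.

### 5.2 Estimators with Few Stages

Replacing an exponential horizon by a deterministic one costs a logarithm.

**Lemma 3.** *For all $i,j$ and $0\le s\le s'$, we have $\int_s^{s'}\phi_{ij}(t)\,dt\le240A$. For a time-reversible source, we also have $\int_0^\infty\phi_{ij}^+(t)\,dt\le240A$.*

**Theorem 1.** *For every irreducible $S$-state source, (5) holds with $\kappa=8KS$ for $K$-phase schemes, and with $\kappa=480KS\ln(8S)$ for $K$-stage schemes.*

These are proved in Appendices C and D.

### 5.3 The MAP Estimator

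The MAP estimate can change infinitely often [1], so counting stages is not enough. Lemma 1 and (7) give
$$\Psi_i(t)\le\min\{1,\,4S/t\}. \tag{8}$$
This bound is not integrable. The next lemma shows that large ages nevertheless contribute little, however slowly the source mixes.

**Lemma 4.** *Let $T_1=(8S)^7$. For all $i$ and $\theta\ge T_1$, we have $\int_{T_1}^\theta\Psi_i(t)\,dt\le240A+5$.*

For time-reversible sources, the earlier ages are controlled by the relative entropy $D_i(t)=\sum_kP_{ik}(t)\ln(P_{ik}(t)/\pi_k)$, which is nonincreasing in $t$.

**Lemma 5.** *For a time-reversible source and every $T>0$,*
$$\int_T^{2T}\Psi_i(t)\,dt\le960A\,\big(1+D_i(T/2)-D_i(2T)\big).$$

The proofs are in Appendices E and F. Together they give our main result, proved in Appendix G.

**Theorem 2.** *For every irreducible $S$-state source, every $\Omega>0$ and every scheme with $\omega\le\Omega$,*
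$$F\le F_M\big(300\,S^2\ln(8S)\,\Omega\big).$$
*If the source is time-reversible, then also*
$$F\le F_M\big(26000\,S\ln^2(8S)\,\Omega\big).$$

## 6 Lower Bounds on the Exchange Rate

Our first source hides its best estimate in a large, rapidly mixing group of states. Almost every inspection makes the ME lose that estimate, and recovering it takes order $S$ queries. Exponential waits also force order $\ln S$ times as many inspections as periodic ones.

**Theorem 3.** *For every sufficiently large $S$, there is a time-reversible $S$-state source that admits*

- *a $1$-phase scheme of rate at most $5$, and*
- *a $1$-stage scheme of rate at most $12/\lfloor\frac14\log_2S\rfloor$,*

*whose MBFs both exceed $F_M(\Omega')$ for every $0<\Omega'<S/64$.*

The proof is in Appendix H. Combining it with Theorem 1 gives the following.

**Corollary 1.** *For fixed $K$, the exchange rate is $\Theta(S)$ for $K$-phase schemes and $\Theta(S\ln S)$ for $K$-stage schemes. This holds both over time-reversible sources and over all irreducible sources.*

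**Remark 1.** Using the MAP estimate can only improve the first scheme in Theorem 3. For a time-reversible source, the MAP estimator is a $p$-MAP estimator [1]. The linear lower bound therefore applies to the $p$-MAP schemes with state-dependent exponential queries studied in [1].

A non-reversible source can act as a clock. One query then tells the MAP estimator what to report over many laps, while the ME must find each reported state again.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $S$, there are an irreducible $S$-state source and a rate $\Omega$ such that the MAP estimator, with Poisson queries at the fixed rate $\Omega$, has MBF greater than $F_M(cS^{5/4}\Omega)$.*

The proof is in Appendix I.

## 7 Conclusion

State-dependent querying lets the ME replace any estimator, at a cost in queries bounded in terms of the number of states alone. The worst-case cost is $S^{1+o(1)}$ for time-reversible sources, and polynomially larger for general ones. These are worst-case orders, and a particular source may need far fewer queries.

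Two gaps remain for unrestricted schemes. We have not decided where the time-reversible exchange rate lies between $S\ln S$ and $S\ln^2S$. For general sources, we have only placed its exponent between $5/4$ and $2$.

## Appendix A: Proof of Lemma 1

Start the chain at $i$ and kill it at rate $\varepsilon$ while it is in $j$. The lifetime is phase-type with $S$ phases, and its density divided by $\varepsilon$ tends to $P_{ij}(t)$ as $\varepsilon\to0$. Thus $P_{ij}(t)/t^{S-1}$ is nonincreasing, which gives the derivative bound. The remaining claims follow from $P(t)-P'(t)/\mu=P(t)(\mu I-Q)/\mu$. ∎

## Appendix B: Proof of Lemma 2

Restrict the rates to a finite set $\mathcal M\subset(0,1]$ containing $1$. The resulting finite SMDP has positive transition probabilities. Its optimality equation [14, Ch. 11] therefore has a solution $(g_{\mathcal M},V)$, with optimal gain $g_{\mathcal M}\le g(\gamma)$:
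$$V_j=\max_{\mu\in\mathcal M}\Big\{R_\mu(j,j)-\gamma-\frac{g_{\mathcal M}}\mu+\mu R_\mu V(j)\Big\}.$$
With $w=g_{\mathcal M}\mathbf 1-QV$, this reads
$$\max_{\mu\in\mathcal M}R_\mu(e_j-w)(j)=\gamma\qquad\text{for all }j. \tag{9}$$
Let $G=R_1$, $u=Gw$ and $v=Gu$. Then $\pi v=\pi w=g_{\mathcal M}$.

*Lower bound on $v$.* Put $b_k=G_{kk}-\gamma$. Taking $\mu=1$ in (9) gives $u\ge b$. By (2) and Cauchy–Schwarz,
$$Gb(i)=\sum_kG_{ik}G_{kk}-\gamma\ge\sum_kG_{ik}^2-\gamma\ge\frac1S-\gamma=\gamma.$$
Hence $v\ge\gamma$ and $u+v\ge0$.

*Upper bound on $v$.* Fix $j$, let $\mu$ attain (9), and set $z=R_\mu(e_j-w)$ and $y=z+b$. Then $z_j=\gamma$ and $y_j=G_{jj}\le1$. The identity $R_\mu=G+(1-\mu)GR_\mu$ and the bound $Gb\ge0$ give
$$y\le z+u=Ge_j+(1-\mu)Gz\le Ge_j+(1-\mu)Gy.$$
Let $Y=\max\{2,\max_ky_k\}$. For every $k$, it follows that
$$y_k\le z_k+u_k\le2G_{kj}+(1-G_{kj})Y.$$
Since $G_{kj}>0$, this rules out $Y>2$. Taking $k=j$ now gives $u_j\le2-\gamma$. As $j$ was arbitrary, $v\le2$.

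*The resolvent bound.* Since $w-v=-Q(u+v)$,
$$R_\mu(w-v)=(I-\mu R_\mu)(u+v)\le u+v.$$
By (9), we get $R_\mu(e_j-v)(j)\le\gamma+u_j+v_j\le4$ for every $\mu\in\mathcal M$.

Let $\mathcal M$ increase to the rationals in $(0,1]$, and take a convergent subsequence of the vectors $v\in[\gamma,2]^S$. By continuity, the limit satisfies the bound for all $\mu\in(0,1]$. For $\mu>1$, the bound follows from $R_\mu(j,j)\le1$ and $v\ge0$. ∎

## Appendix C: Proof of Lemma 3

By the Markov property and (6), it suffices to take $s=0$ and $i=j$. Write $p=P_{jj}$ and $U(t)=\int_0^tp$. Hats denote Laplace transforms, and $*$ denotes convolution.

*Reduction.* For $k\ne j$, decomposing at the last exit from $j$ gives $P_{jk}=p*n_k$, where
$$n_k(t)=\sum_{l\ne j}q_{jl}\,\mathbb P_l(X(t)=k,\ \tau_j>t).$$
The function $\bar n=\sum_{k\ne j}n_k$ is nonincreasing, and $\rho=\sum_{k\ne j}v_kn_k$ satisfies $\gamma\bar n\le\rho\le2\bar n$. Put $a(t)=1-v_j-\int_0^t\rho$. Then
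$$\phi_{jj}=(1-v_j)p-p*\rho,\qquad\int_0^\theta\phi_{jj}=(p*a)(\theta),\qquad\mu\,\hat p(\mu)\,\hat a(\mu)\le4, \tag{10}$$
where the last inequality is Lemma 2.

The strong Markov property gives $U(t+s)-U(t)\le U(s)$. Since $a^+$ is nonincreasing, it is a mixture of indicators of initial intervals. Hence $(p*a)(\theta)\le\int_0^\infty pa^+$. For a time-reversible source, $p$ is nonincreasing, so $\phi_{jj}\le pa$. Both claims therefore follow from
$$\int_0^\infty pa^+\le240A. \tag{11}$$
We may assume $a(0)>0$. Let $t_*\in(0,\infty]$ be the first zero of $a$, and let $I(t)=\int_0^ta$.

*One time scale.* Take a finite $T\in(0,t_*/A]$ and put $\mu=1/T$. If $t_*<\infty$, then
$$a^-(t)\le2\bar n(t_*)(t-t_*)^+,\qquad a^+(t)\ge\gamma\bar n(t_*)(t_*-t)^+.$$
Since $\mu t_*\ge A>2$ and $e^{-A}=\gamma/4$,
$$\widehat{a^-}(\mu)\le\frac{\gamma\bar n(t_*)}{2\mu^2},\qquad\widehat{a^+}(\mu)\ge\frac{\gamma\bar n(t_*)}{\mu^2}.$$
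Whether or not $t_*$ is finite, we thus have $\hat a(\mu)\ge\frac12\widehat{a^+}(\mu)\ge I(T)/(2e)$. Also $\hat p(\mu)\ge U(T)/e$. So (10) gives
$$U(T)I(T)/T\le8e^2<60. \tag{12}$$

*All time scales.* Let $r(t)=\sup_{s\ge t}U(s)/s$. This function is continuous, nonincreasing and at most $1$. Subadditivity gives $r(t)\le2U(t)/t$, so $rI\le120$ on $(0,t_*/A]$ by (12). Since $U(t)\le\int_0^tr$, we have $\int pa^+\le\int ra^+$.

For $t<t_*$, equation (10) and $v\ge\gamma$ give $0\le(p*a)(t)\le U(t)-\gamma t$. Thus $r\ge\gamma$ there. For finite $T\le t_*/A$, integration by parts yields
$$\int_0^Tra=r(T)I(T)+\int_0^TI\,(-dr)\le120\big(1+\ln(1/\gamma)\big)\le120A.$$
If $t_*=\infty$, let $T\to\infty$. Otherwise take $T=t_*/A$ and add
$$\int_T^{t_*}ra\le t_*\,r(T)a(T)\le A\,r(T)I(T)\le120A.$$
This proves (11). ∎

## Appendix D: Proof of Theorem 1

Define
$$\mathcal E(T)=\mathbb E\int_0^T\big(\mathbb 1\{X(t)=\hat X(t)\}-v(X(t))\big)\,dt.$$
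The time average of $\mathbb Ev(X(t))$ tends to $\pi v\le g(\gamma)$. Therefore
$$\mathcal E(T)\le B\,\mathbb EN(T)+O(1)\quad\Longrightarrow\quad F\le g(\gamma)+B\omega. \tag{13}$$

For a $K$-phase scheme, condition on the source state and the whole past at the start of a phase. By (7), the complete phase contributes at most $4$ in expectation. At most $KN(T)$ phases start before $T$. The part of the last phase beyond $T$ has bounded mean length, because the rates come from a finite set. So (13) holds with $B=4K$.

For an arbitrary scheme, conditioning at the query times gives
$$\mathcal E(T)=\mathbb E\sum_{n:\,t_n<T}\int_0^{\min\{\theta_n,\,T-t_n\}}\phi_{X(t_n),\hat X(t_n+s)}(s)\,ds. \tag{14}$$
For a $K$-stage scheme, Lemma 3 bounds each summand by $B=240KA$. In both cases, $\kappa=2SB$ gives the result. ∎

## Appendix E: Proof of Lemma 4

Write $\Psi=\Psi_i$, and let $p(t)$ now denote row $i$ of $P(t)$. Choose $[s_1,s_2]\subseteq[T_1,\theta]$ to maximize $\int_{s_1}^{s_2}\Psi$. It suffices to bound this maximum, which we may assume is positive. Maximality gives $\Psi(s_2)\ge0$, and $\int_{s_1}^t\Psi\ge0$ for all $t\in[s_1,s_2]$. Integration by parts then gives
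$$\int_{s_1}^{s_2}\frac{\Psi(t)}t\,dt\ge0. \tag{15}$$
Put $\alpha=1+1/S$. By (8), the ages in $[s_1,\alpha s_1]$ contribute at most $4$. We may thus assume $s_2>\alpha s_1$, and it remains to treat $W=[\alpha s_1,s_2]$.

*Step 1: the distribution barely moves on $W$.* For $t>0$, set
$$\mu=2S^2/t,\qquad H=\mu R_\mu,\qquad\nu=p(t)-p'(t)/\mu.$$
By Lemma 1, $\nu$ is a probability vector, $\nu\ge p(t)/2$ and $\nu H=p(t)$. Let $j$ maximize $p_j(t)$, and put $\eta=\sum_k\nu_k\eta_j^\mu(k)$. Averaging (7) over $\nu$ gives
$$\eta\le2S\big(4\mu-\Psi(t)\big). \tag{16}$$

By (2), rows $k$ and $j$ of $H$ differ in norm by at most $2\eta_j^\mu(k)$. Comparing both $p(t)H$ and $\nu H$ with row $j$ gives
$$\|p(t)H-p(t)\|\le4\eta+2\eta=6\eta.$$
Next, $p'(t)H=\mu\big(p(t)H-p(t)\big)$ and $p'(\alpha t)=p'(t)P(t/S)$. By Lemma 1, $P(t/S)$ is $H$ times a stochastic matrix. Using (16), we conclude that
$$\|p'(\alpha t)\|\le6\mu\eta\le\frac{192S^5}{t^2}-24S^3\,\frac{\Psi(t)}t.$$
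Integrating over $[s_1,s_2]$ and using (15),
$$\int_W\|p'(t)\|\,dt\le\frac{192\,\alpha S^5}{T_1}\le\frac1{64S^2}. \tag{17}$$

*Step 2: one estimate is nearly optimal on all of $W$.* Let $J$ be the set of states that maximize $p(t)$ for some $t\in W$. By (17), every $j\in J$ has $p_j(s_2)\ge1/(2S)$.

Apply (16) at $t=s_2$, and call the maximizing state there $o$. Since $\Psi(s_2)\ge0$ and $\nu_j\ge1/(4S)$,
$$\eta_o^\mu(j)\le32S^2\mu\le\tfrac12\qquad(j\in J).$$
For $j\in J\setminus\{o\}$, define
$$h(k)=\mathbb E_k\int_0^{\tau_o}\mathbb 1\{X(t)=j\}\,dt,\qquad\ell=h(j)=\max_kh(k).$$
Started from $j$, this occupation time is exponential with mean $\ell$, and it is at most $\tau_o$. Hence $\mu\ell/(1+\mu\ell)\le\eta_o^\mu(j)$, which gives $\ell\le64S^2$.

Outside $o$ we have $Qh=-e_j$. Since $\pi Qh=0$, it follows that $Qh=-e_j+(\pi_j/\pi_o)e_o$. The entries of $p'(t)$ sum to zero, so
$$\Big|p_j(t)-\frac{\pi_j}{\pi_o}p_o(t)\Big|=|p'(t)h|\le32S^2\|p'(t)\|.$$
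The same bound is trivial for $j=o$.

Let $j^*$ maximize $\pi_j$ over $J$. Then $p_j(t)\le p_{j^*}(t)+64S^2\|p'(t)\|$ for every $j\in J$. By (17) and Lemma 3,
$$\int_W\Psi\le\int_W\phi_{ij^*}+1\le240A+1.$$
Adding the initial contribution of $4$ completes the proof. ∎

## Appendix F: Proof of Lemma 5

Let $M=\sum_k\max_{T/2\le s\le2T}P_{ik}(s)$. For $t\in[T,2T]$, the semigroup property and Lemma 3 give
$$\phi_{ij}(t)=\frac2T\int_0^{T/2}\sum_kP_{ik}(t-s)\,\phi_{kj}(s)\,ds\le\frac{480A}T\,M.$$
It remains to show that $M\le2\big(1+D_i(T/2)-D_i(2T)\big)$.

Put $f(k)=P_{ik}(T/2)/\pi_k$. Reversibility gives $P(s)f(k)=P_{ik}(T/2+s)/\pi_k$. Let $Y$ be a stationary copy of the source, and let $b=3T/4$. Following [12], define
$$Z_s=P(s)f(Y_s)=\mathbb E[f(Y_0)\mid Y_r,\ r\ge s],\qquad0\le s\le b.$$
Read from $b$ down to $0$, this is a bounded positive martingale with mean one. Since $\mathbb E[Z_s\mid Y_0]=P(2s)f(Y_0)$, we have $M\le\mathbb E\sup_sZ_s$.

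We recall Doob's $L\log L$ argument. Suppose a bounded positive martingale starts at $1$, ends at $N$ and has supremum $N^*$. Integrating $\lambda\,\mathbb P(N^*\ge\lambda)\le\mathbb E[N;N^*\ge\lambda]$ gives
$$\mathbb EN^*\le1+\mathbb E[N\ln N^*]\le1+\mathbb E[N\ln N]+\mathbb EN^*/e.$$
Thus $\mathbb EN^*\le2(1+\mathbb E[N\ln N])$.

Apply this conditionally to $Z_s/Z_b$, multiply by $Z_b$, and take expectations. The result is
$$\mathbb E\sup_sZ_s\le2\big(1+\mathbb E[Z_0\ln Z_0]-\mathbb E[Z_b\ln Z_b]\big)=2\big(1+D_i(T/2)-D_i(5T/4)\big).$$
The claim follows because $D_i$ is nonincreasing. ∎

## Appendix G: Proof of Theorem 2

Since $\ln T_1=7A$, inequality (8) and Lemma 4 give, for all $i$ and $\theta$,
$$\int_0^\theta\Psi_i\le1+28SA+240A+5\le150SA.$$
By (13) and (14), inequality (5) holds with $\kappa=300S^2A$.

Now let the source be time-reversible. Put $\theta'=\min\{\theta,T_1\}$ and $m=\lceil\log_2T_1\rceil\le11A$. Apply Lemma 5 with $T=2^{-l}\theta'$ for $l=1,\dots,m$. The entropy differences sum to at most $2\big(D_i(0)-D_i(\theta)\big)$. The remaining initial interval has length at most $1$. Adding Lemma 4 gives
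$$\int_0^\theta\Psi_i\le6+240A+960A\big(11A+2D_i(0)-2D_i(\theta)\big).$$

Let $\xi(k)=\ln\pi_k$. A distribution on $S$ points has entropy at most $\ln S\le A$, so
$$D_i(0)-D_i(\theta)\le A+P(\theta)\xi(i)-\xi(i).$$
Therefore
$$\int_0^\theta\Psi_i\le13000A^2+1920A\big(P(\theta)\xi(i)-\xi(i)\big).$$
Insert this in (14). The terms involving $\xi$ telescope to $1920A\,\mathbb E[\xi(X(T))-\xi(X(0))]$, which is bounded in $T$. So (13) holds with $B=13000A^2$, giving $\kappa=26000SA^2$. ∎

## Appendix H: Proof of Theorem 3

*The source.* Set
$$n=\lfloor\tfrac14\log_2S\rfloor,\qquad\delta=4^{-n},\qquad\beta=S^{-2},\qquad\Lambda=S/(\beta\delta).$$
The *level* $Y(t)$ is a birth and death chain on $\{0,\dots,n\}$. Its rate from $0$ to $1$ is $\beta$, and all other rates between neighbors are $1$. Its stationary mass outside level $0$ is at most $n\beta$.

Each level $l$ has its own states and a law $\sigma_l$ on them:

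- Level $n$ has one state.
- Each of the levels $1,\dots,n-1$ has $4^n$ equally likely states.
- Level $0$ has the remaining $d\ge S/2$ states. One of them, the *hub* $h$, has probability $\varepsilon=2/(d+1)$. The others have probability $\varepsilon/2$ each.

The state is redrawn from $\sigma_{Y(t)}$ at every level change, and also at rate $\Lambda$. This chain is reversible with respect to the stationary level law weighted by the $\sigma_l$.

Let $s_l=\max_k\sigma_l(k)$, and let $F_0$ be the stationary mean of $s_{Y(t)}$. For each scheme below, define the *loss* $\mathcal L$ as the long-run mean of the nonnegative quantity $s_{Y(t)}-\sigma_{Y(t)}(\hat X(t))$.

Once a redraw has followed the last query, the state has law $\sigma_{Y(t)}$ given the level and the estimate. The fraction of time without such a redraw is at most $\omega/\Lambda$. Hence
$$|F_0-F-\mathcal L|\le\beta\delta\qquad\text{whenever }\omega\le S. \tag{18}$$

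*The two reference schemes.* Both report a most likely state of the last observed level. After observing a positive level, both wait an exponential time of mean $\delta$. After observing level $0$, the first waits an exponential time of rate $4$, and the second waits exactly $n/11$.

After a query at a positive level, the chain stays at that level, before the next query, for a mean time of at least $\delta/2$. Such queries therefore have rate at most $2n\beta/\delta$, which is at most $1/n$ for large $S$. This gives the claimed rates $5$ and $12/n$.

At age $t$ after such a query, the level has changed with probability at most $2t$. Each of these intervals thus has expected total loss at most $2\delta^2$, and together they contribute at most $4n\beta\delta$ to $\mathcal L$.

At age $t$ after observing level $0$, the level is positive with probability at most $\beta t$. It equals $n$ with probability at most $\beta t^n/n!$, since this needs one upward jump of rate $\beta$ followed by $n-1$ of rate $1$. The expected loss rate is therefore at most
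$$\beta\,(\delta t+t^n/n!).$$
Its average over an exponential age of rate $4$ is at most $2\beta\delta$. For $t\le n/11$ it is at most $(n+1)\beta\delta$, because $e/11<1/4$. Thus both schemes have $\mathcal L\le6n\beta\delta$.

*Martingale schemes.* Consider a martingale scheme with $\omega\le S$ whose MBF is at least that of one of the reference schemes minus $\beta\delta$. By (18), for large $S$,
$$\mathcal L\le(6n+3)\beta4^{-n}\le\tfrac14\beta3^{-n}. \tag{19}$$
At level $0$, any estimate other than $h$ loses at least $\varepsilon/2$. So the estimate differs from $h$ for a fraction of time at most $n\beta+2\mathcal L/\varepsilon\le1/2$. In the notation of (3),
$$\sum_\mu x(h,\mu)/\mu\ge1/2.$$

Let $\bar R_\mu$ be the resolvent of $Y$. A birth and death chain started at its lowest state is stochastically increasing in time, so $\mu\bar R_\mu(0,n)$ is nonincreasing in $\mu$. For $\mu\le1$, considering the direct upward path gives
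$$\mu\bar R_\mu(0,n)\ge\bar R_1(0,n)\ge\frac\beta{1+\beta}\cdot3^{-(n-1)}\cdot\frac12\ge\beta3^{-n}.$$
Reporting $h$ at level $n$ loses $1$, so $\mathcal L\ge\sum_\mu x(h,\mu)\bar R_\mu(0,n)$. By (19), the rates $\mu\le1$ contribute at most $1/4$ to $\sum_\mu x(h,\mu)/\mu$. The rates $\mu>1$ therefore contribute at least $1/4$.

Since $P_{hh}(t)\le\varepsilon+(1-\varepsilon)e^{-\Lambda t}$, the estimate leaves $h$ at a rate of at least
$$\sum_{\mu>1}\frac{x(h,\mu)}\mu\,(1-\varepsilon)\,\frac{\mu\Lambda}{\mu+\Lambda}\ge\frac14\cdot\frac12\cdot\frac12=\frac1{16}.$$
It enters $h$ at a rate of at most $\varepsilon\omega$, because $P_{kh}(t)\le\varepsilon$ for $k\ne h$. The two rates are equal, so $\omega\ge1/(16\varepsilon)\ge S/64$.

Thus, for $\Omega'<S/64$, the value $F_M(\Omega')$ is below the MBF of each reference scheme by at least $\beta\delta$. ∎

## Appendix I: Proof of Theorem 4

*The source.* Let $q=\lfloor(S/4)^{1/4}\rfloor$. The source moves in one direction around a ring of positions. Two *slow* positions have exit rate $1$. They are separated on each side by $q^4$ *fast* positions, each a single state with exit rate $q^2$. The mean lap time is $L=2q^2+2$.

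Divide the remaining states as evenly as possible between the slow positions. In each, one hub has probability $1/q$, and the other states, at least $q^2$ in number, share the rest equally. The state within a slow position is redrawn on entry and at rate $2S$.

Then $\pi_k=c_k/L$, where $c_k=1/q$ for the hubs and $c_k\le q^{-2}$ for all other states. Each visit to a position hits any given one of its states with probability at least $1/2$. Wald's identity therefore gives $\mathbb E_i\tau_k\le3L$ for all $i,k$.

*Martingale schemes.* The function $f_k(i)=\pi_k\mathbb E_i\tau_k$ satisfies
$$Qf_k=e_k-\pi_k\mathbf 1,\qquad f_k(k)=0,\qquad f_k\le3c_k.$$
Consider a maximal interval during which the ME reports $k$. It starts with the source at $k$ and ends at a stopping time of finite mean. By Dynkin's formula, its expected fresh time exceeds $\pi_k$ times its expected length by at most $3c_k$.

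Such intervals begin at a total rate of at most $\omega$. Those that report a hub begin at a rate of at most $\omega/q$, since sampling a new hub requires the latest redraw to have selected it. As $\pi_k\le1/(qL)$ for all $k$,
$$F_M(\Omega')\le\frac1{qL}+\frac{6\,\Omega'}{q^2}. \tag{20}$$

*A structured estimator.* Give each position a coordinate modulo $L$, equal to the mean travel time to it from the first slow position. The slow positions have coordinates $0$ and $L/2$. Query at the fixed Poisson rate $\Omega=2048/L^3$. At age $t$, add $t$ to the coordinate of the last sample, and report the nearer hub.

In steady state, samples have law $\pi$, and the age is exponential with rate $\Omega$ and independent of the source. Condition on the age being $t$ and on the source currently being at a given hub. Backward in time, the position moves around the ring with the same exit rates.

Let $Z_t$ be the sum of the mean holding times of the positions left during this backward journey. Then $Z_t-t$ is a martingale. The squares of its jumps sum to $4$ over a lap, so
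$$\mathbb E(Z_t-t)^2\le4\,(\mathbb EZ_t/L+1)=4\,(t/L+1).$$
The coordinate distance travelled differs from $Z_t$ by at most $1$. The estimate is therefore correct if $|Z_t-t|<L/8$. By Chebyshev's inequality, averaged over the age, the conditional error probability is at most
$$\frac{256}{L^2}\Big(\frac1{\Omega L}+1\Big)=\frac18+\frac{256}{L^2}\le\frac14$$
for large $S$.

The two hubs have total stationary mass $2/(qL)$. So this estimator, and hence the MAP estimator, has MBF at least $3/(2qL)$. By (20), matching it requires $\Omega'\ge q/(12L)$. This means
$$\frac{\Omega'}\Omega\ge\frac{qL^2}{24576}\ge\frac{q^5}{6144},$$
which is of order $S^{5/4}$. ∎
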